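\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{cite}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Deep narrow networks on non-Euclidean spaces: sharp widths and universality below the embedding dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deep networks with $m$ outputs that read a topological space
through finitely many fixed features. Ismailov proved universality at width
$n+m+2$ for $n$ separating features, and at width $2M+m+3$ for Ostrand's
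features on a product of compact metric spaces of total dimension $M$. For
activations such as $\tanh$, GELU and leaky ReLU, we lower the first bound to
$\min\{n+m,\max\{n+1,2d+2,m\}\}$, where $d$ is the covering dimension of the
input set. For monotone activations and $n\ge 2d+1\ge3$ this is optimal.
For generic Ostrand features we lower the second bound to $\max\{2M+2,m\}$,
also for ReLU, and to $\max\{2M+1,m\}$ for smooth nonmonotone activations. Both
values are sharp. Finally, with $m$ further fixed features, width $M+m+1$
suffices for every nonaffine piecewise $C^1$ activation. For scalar outputs
this is half of Ismailov's bound, and it holds even for spaces that do not
embed in $\R^{2M}$.
\end{abstract}

\section{Introduction}

A feedforward network of bounded width can approximate all continuous maps if
its depth is unrestricted. On Euclidean domains, the required width has been
studied in detail as a function of the numbers of inputs and outputs. When the
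inputs come from a general space, a third parameter appears: the topological
dimension of that space.

\medskip
\noindent\textbf{Networks based on a feature map.}
A \emph{network} with activation $\sigma:\R\to\R$ is a map
\[
\Phi=T_l\circ\sigma\circ T_{l-1}\circ\cdots\circ\sigma\circ T_0:\R^n\to\R^m,
\qquad l\ge1,
\]
where the $T_j$ are affine and $\sigma$ is applied to each coordinate. Its
\emph{width} is the largest size of a hidden layer. Given a topological space
$X$ and a continuous \emph{feature map} $F:X\to\R^n$, the maps $\Phi\circ F$
are the deep narrow topological feedforward networks of
\cite[Definition~3.2]{Ism}. The map $F$ is fixed, while $\Phi$ depends on the
target and the accuracy.

\begin{definition}[Minimal width]
For compact $K\subset X$, let $W_\sigma(K,F,m)$ be the least $w$ such that the
maps $\Phi\circ F|_K$, with $\Phi$ of width at most $w$, are dense in
$C(K;\R^m)$. It is $\infty$ if there is no such $w$.
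\end{definition}

Dimension always means covering dimension, and Euclidean spaces carry the
maximum norm unless stated otherwise. As in \cite{KL}, the output map $T_l$
may have a bias. If it must be linear, a constant neuron in a final hidden
layer supplies the bias, and each upper bound $w$ below becomes $\max\{w,m+1\}$.

\begin{definition}[Conditions on the activation]
For a continuous nonaffine $\sigma$ we consider the following conditions.
\begin{itemize}
\item[(A1)] $\sigma$ has a nonzero derivative at some point.
\item[(A2)] $\sigma$ is piecewise $C^1$: every compact interval is a finite
union of closed intervals on which $\sigma$ is $C^1$.
\item[(A3)] $\sigma$ is piecewise $C^1$, and on some interval it is strictly
monotone and nonaffine.
\end{itemize}
\end{definition}

Thus (A3)$\Rightarrow$(A2)$\Rightarrow$(A1). Condition (A1) is weaker than the
hypothesis of \cite{KL,Ism}. ReLU satisfies (A2). Leaky ReLU and all nonaffine
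$C^1$ functions satisfy (A3).

\medskip
\noindent\textbf{Aim of the paper.}
Suppose that the maps $u\circ F|_K$, with $u$ continuous, are dense in
$C(K;\R^m)$. Ismailov \cite[Theorem~3.1]{Ism} showed that then
$W_\sigma\le n+m+2$. For a product of compact metric spaces whose dimensions
add up to $M$, he took Ostrand's $2M+1$ inner functions as features and obtained
$W_\sigma\le 2M+m+3$ \cite[Theorem~3.3]{Ism}. We improve these results as follows.

\begin{itemize}
\item For every $F$ as above, with $d=\dim F(K)$, condition (A3) gives
\[
W_\sigma\le\min\bigl\{n+m,\ \max\{n+1,\,2d+2,\,m\}\bigr\},
\]
and one more neuron suffices under (A1) (Theorem~\ref{thm:general}). The bound
is optimal for monotone $\sigma$ whenever $n\ge2d+1\ge3$.

\item For generic Ostrand features, $W_\sigma\le\max\{2M+2,m\}$ under (A2), and
$W_\sigma\le\max\{2M+1,m\}$ if $\sigma$ satisfies (A3) and is not monotone.
Both bounds are attained (Theorems~\ref{thm:ostrand} and~\ref{thm:lower}).

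\item After $m$ suitable fixed features are added to the Ostrand features,
\[
W_\sigma\le M+m+1
\]
under (A2) (Theorem~\ref{thm:half}). For $m=1$, the width $2M+4$ of \cite{Ism}
becomes $M+2$.
\end{itemize}

\medskip
\noindent\textbf{Related literature.}
The bound $n+m+2$ on $\R^n$ is due to Kidger and Lyons \cite{KL}, who obtained
$n+m+1$ for nonpolynomial activations. Hanin and Sellke \cite{HS} proved $n+m$
for ReLU. Hwang \cite{Hwang} proved $\max\{2n+1,m\}$ for leaky ReLU, with one or
two extra neurons for other activations. Yang, Zhou and Zhou \cite{YZZ} treated
ELU and SELU. In the opposite direction, universality on a cube needs width
$\max\{n,m\}$ for every activation \cite{Cai}, and $n+1$ for monotone ones
\cite{John}. Chu and Weinkove \cite{CW} recently proved the lower bound
$n+\min\{n,m\}$ for monotone activations and $n\in\{2,3,4,7,8\}$. Ren and Lim
\cite{RL} showed that narrow monotone networks cannot separate linked
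manifolds, and that folding by a nonmonotone activation can undo a link.

The results of \cite{KB,Ism} on other spaces compose a feature map with a class
that is universal on all of $\R^n$. For Ostrand's features, the upper bounds just
listed give at best $\min\{2M+m+1,\max\{4M+3,m\}\}$ in this way. By \cite{Cai},
no such argument can go below $2M+1$. Our proofs instead use the dimension of
$F(K)$ and its position in $\R^n$.

Several tools are borrowed. Narrow networks were related to flows and
diffeomorphisms in \cite{LDJC,Hwang}. Generating polynomial vector fields by Lie
brackets is a standard device of control theory; see \cite{CLT,CD} for related
uses with networks. The exchange of coordinates in
Proposition~\ref{prop:poly} is in the spirit of Klee's trick \cite{Klee}.
Section~\ref{sec:general} rests on the taming theory of Bryant, Sumners and
\v{S}tan'ko \cite{Br,BS,St1,St2}. The Baire category approach to superpositions
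goes back to Hedberg and Kahane \cite{Hed,Kah}; see also \cite{Ste}.

\section{Narrow networks on Euclidean spaces}

A map between Euclidean spaces is \emph{$w$-realizable} for $\sigma$ if it is a
locally uniform limit of networks with activation $\sigma$ and width at most
$w$. For continuous $\sigma$, this class is closed under composition, under
locally uniform limits, and under composition with affine maps on either side.
If $\sigma'(t_0)\ne0$, then
\[
\frac{\sigma(t_0+\lambda t)-\sigma(t_0)}{\lambda\sigma'(t_0)}\longrightarrow t
\qquad(\lambda\to0)
\]
locally uniformly. Under (A1) we may therefore let any neuron compute the
identity, as in \cite{KL}.

\subsection{Two constructions with ReLU}

Part (i) of the next lemma is due to Hanin and Sellke \cite{HS}. We include a
short version of their argument.

\begin{lemma}\label{lem:relu}
Let the activation be ReLU.

\textnormal{(i)} For $f\in C(\R^k)$, the map $x\mapsto(x,f(x))$ is
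$(k+1)$-realizable.

\textnormal{(ii)} For $\varphi_1,\dots,\varphi_k\in C(\R;\R^m)$, the map
$(x,y)\mapsto y-\sum_{q=1}^k\varphi_q(x_q)$ from $\R^k\times\R^m$ to $\R^m$ is
$(k+m)$-realizable.
\end{lemma}

\begin{proof}
(i) Here $|\cdot|$ is the Euclidean norm. Let $\eps>0$, and let a compact set $C$
lie in the interior of a closed ball $B$ centered at $0$. Choose $L>0$ with
$|f(x)-f(p)|\le\eps+L|x-p|^2$ for $x,p\in B$, and put
$r_p(x)=\eps+2L\langle p,p-x\rangle$. Then $|f(x)-f(p)|\le r_p(x)$ whenever
$|x|\le|p|$. By compactness, there is a finite subset of $B$ that contains, for
each $x\in C$, a point $p$ with $|x|<|p|$ and $r_p(x)<2\eps$. Start with $y=0$,
run through this subset in order of increasing norm, and replace $y$ each time by
\[
\max\bigl\{f(p)-r_p(x),\ \min\{y,\,f(p)+r_p(x)\}\bigr\}.
\]
Since $r_p$ is affine, this takes width $k+1$. After the step belonging to $x$ we
have $|y-f(x)|<4\eps$. Each later step projects $y$ onto an interval containing
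$f(x)$, so the error does not increase.

(ii) Let $t=x_1$ range over $[c_0,c_N]$. Approximate $\varphi_1$ there by a
continuous map $\tilde\varphi$ with constant derivative $v_j\in\R^m$ on
$(c_{j-1},c_j)$, where $c_0<\dots<c_N$. The map
\[
(t,y)\mapsto\bigl(\max\{t,c_j\},\ (y-v_jt)+v_j\max\{t,c_j\}\bigr)
\]
needs one ReLU neuron and $m$ identity neurons. Applying these maps for
$j=1,\dots,N$ adds to $y$ the vector
\[
\sum_{j=1}^Nv_j\bigl(\max\{t,c_j\}-\max\{t,c_{j-1}\}\bigr)
=\tilde\varphi(c_N)-\tilde\varphi(t).
\]
Subtract the constant $\tilde\varphi(c_N)$. The coordinates $x_2,\dots,x_k$ are
carried by identity neurons and then treated in the same way.
\end{proof}

\subsection{Changing the activation function}

Let $w\ge2$. Let $\mathcal G\subset C(\R^w;\R^w)$ contain the affine maps and be
closed under composition and locally uniform limits. Call a continuous vector
field $V$ \emph{admissible} if, for every compact $C$,
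\[
\inf_{G\in\mathcal G}\ \sup_{x\in C}|G(x)-x-\tau V(x)|=o(\tau)
\qquad(\tau\downarrow0).
\]
Composition shows that sums of admissible fields are admissible. Hence these
fields form a closed convex cone. The cone contains the affine fields and is
invariant under linear changes of coordinates.

\begin{lemma}\label{lem:lie}
If one of the fields $\pm x_1^2\partial_1$ is admissible, then $\mathcal G$
contains every smooth diffeomorphism of $\R^w$.
\end{lemma}

\begin{proof}
By convergence of Euler's scheme, the forward flow of a smooth admissible field
is a uniform limit of elements of $\mathcal G$ on each compact set where it is
defined. The commutator of the time-$\sqrt\tau$ flows of $V$ and $V'$ is
$\mathrm{id}+\tau[V,V']+O(\tau^{3/2})$. So the polynomial fields $V$ with both
$V$ and $-V$ admissible form a Lie algebra $\mathfrak g$.

Write $x=x_1$ and $y=x_2$. The reflection $x\mapsto-x$ changes the sign of
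$x^2\partial_x$. Thus $x^2\partial_x$, and likewise $y^2\partial_y$, belongs to
$\mathfrak g$. The identities
\begin{gather*}
[x^2\partial_x,x^j\partial_y]=jx^{j+1}\partial_y,\qquad
[x^j\partial_y,y^2\partial_y]=2x^jy\,\partial_y,\\
[y\partial_x,x^{j+1}\partial_y]=(j+1)x^jy\,\partial_y-x^{j+1}\partial_x
\end{gather*}
show that $x^j\partial_y,x^j\partial_x\in\mathfrak g$ for all $j$. By linear
invariance, $\ell^jv\in\mathfrak g$ for every linear form $\ell$ and vector $v$.
These fields span the polynomial fields, so all continuous fields are admissible.

Up to an affine map, a diffeomorphism $h$ satisfies $h(0)=0$ and $Dh(0)=I$. Then
$h(tx)/t$, $0\le t\le1$, is a smooth isotopy from the identity to $h$. Freezing its
velocity field on short time intervals approximates $h$, on any compact set, by
compositions of flows of smooth fields. Hence $h\in\mathcal G$.
\end{proof}

For $u:\R\to\R$ put $\hat u(x)=(u(x_1),x_2,\dots,x_w)$. If $u$ is continuous and
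monotone, then $\hat u$ is a locally uniform limit of diffeomorphisms. If $\hat u$
is realizable at some width, then so is every network with activation $u$ and
width at most $w$.

\begin{proposition}[Change of activation]\label{prop:act}
Let $w\ge2$.

\textnormal{(i)} Under \textnormal{(A3)}, all diffeomorphisms of $\R^w$ are
$w$-realizable. If in addition $\sigma$ is not monotone, then so is $\hat u$ for
$u(t)=|t|$.

\textnormal{(ii)} Under \textnormal{(A2)}, all ReLU networks of width at most $w$
are $w$-realizable.

\textnormal{(iii)} Under \textnormal{(A1)}, all networks of width at most $w$ with
a continuous monotone activation are $(w+1)$-realizable.
\end{proposition}

\begin{proof}
(i) Let $\mathcal G$ consist of the $w$-realizable maps of $\R^w$. It contains
$\hat\sigma$. We verify the hypothesis of Lemma~\ref{lem:lie} in two cases.

\emph{Case 1: $\sigma$ is $C^1$ and nonaffine on an open interval.}
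There $\sigma'$ takes an interval of values, and only countably many of them on
intervals of constancy. So there is $t_0$ with $\sigma'(t_0)\neq0$ such that
$\sigma$ is affine on no neighborhood of $t_0$. Let $D(I)$ be the largest deviation
of $\sigma$ from its chord over an interval $I$. Since $D(I)=O(|I|)$, the quotient
$D(I)/|I|^{1/2}$ attains a positive maximum among the subintervals of
$[t_0-1/j,t_0+1/j]$, say at $[a_j,b_j]$. For large $j$ write
\[
\rho_j(t)=\frac{\sigma(a_j+t(b_j-a_j))-\sigma(a_j)}{\sigma(b_j)-\sigma(a_j)}
=t+\tau_j\phi_j(t),\qquad \tau_j>0,\quad\max_{[0,1]}|\phi_j|=1.
\]
Then $\tau_j\to0$ and $\phi_j(0)=\phi_j(1)=0$. By maximality, $\phi_j$ is within
$|J|^{1/2}$ of its chord over each interval $J\subset[0,1]$. It is therefore within
$N^{-1/2}$ of its piecewise affine interpolant at the points $i/N$, for every $N$.
So $(\phi_j)$ is totally bounded, and we may assume that it converges uniformly on
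$[0,1]$. The limit $\phi$ is nonaffine.

Some convolution of $\phi$ with a nonnegative mollifier has a nonzero second
derivative at an interior point. Use Taylor's formula at that point, and replace
the convolution by Riemann sums. For one choice of sign, this shows that $\pm t^2$
is, on each $[-R,R]$, a uniform limit of functions
\[
v(t)=\ell(t)+\sum_i\alpha_i\,\phi(c_i+\lambda t),
\]
where $\ell$ is affine, $\alpha_i,\lambda>0$, and $c_i+\lambda[-R,R]\subset[0,1]$.
Fix such a $v$. For small $\tau$ choose $j$ with $\tau_j\le\tau^2$. For each $i$,
apply the map
\[
t\mapsto\frac{\rho_j(c_i+\lambda t)-c_i}{\lambda}
=t+\frac{\tau_j}{\lambda}\,\phi_j(c_i+\lambda t)
\]
$\lfloor\tau\alpha_i\lambda/\tau_j\rfloor$ times, and finish with
$t\mapsto t+\tau\ell(t)$. Points of $[-R+1,R-1]$ move by $O(\tau)$ in total. The
composition $u$ therefore satisfies $u(t)=t+\tau v(t)+o(\tau)$ uniformly there,
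and $\hat u\in\mathcal G$. Letting $v$ tend to $\pm t^2$ proves admissibility.

\emph{Case 2: $\sigma$ is piecewise affine.}
Rescaling at a corner, and reflecting if necessary, gives $\hat u_q\in\mathcal G$,
where
\begin{equation}\label{eq:corner}
u_q(t)=t\quad(t\le0),\qquad u_q(t)=qt\quad(t\ge0),\qquad -1\le q<1.
\end{equation}
By (A3) the corner can be chosen with $0<q<1$. Then $u_q^{-1}(t)=-u_q(-t)/q$.
Composing $u_q$, $u_q^{-1}$ and affine maps, we obtain every continuous function
with finitely many affine pieces of slopes $q^{1/2}$ and $q^{-1/2}$. On a bounded
interval these approximate $t+\tau t^2$ arbitrarily well, once $\tau$ is small. So
$x_1^2\partial_1$ is admissible.

Now suppose that $\sigma$ is not monotone. After a change of sign, there are
$t_1<t_2<t_3$ with $\sigma(t_2)>\max\{\sigma(t_1),\sigma(t_3)\}$. By Sard's theorem,
choose a level $\lambda$ strictly between these two numbers that is not attained
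at a critical point or break point in $[t_1,t_3]$. Let $(a,b)$ be the component of
$\{\sigma>\lambda\}$ containing $t_2$. Then $\sigma'(a)>0>\sigma'(b)$. Given
$0<\eta<R$, there are $\gamma>0$ and a continuous nondecreasing $u$ with
$u([-\eta,\eta])=[a,b]$ and $\sigma(u(t))=\lambda-\gamma(|t|-\eta)$ for
$\eta\le|t|\le R$. Thus
\[
\gamma^{-1}\max\{\lambda-\sigma(u(t)),0\}=\max\{|t|-\eta,0\}\qquad(|t|\le R).
\]
The left side is composed of $\sigma$ and monotone functions. Let $\eta\to0$ and
$R\to\infty$.

(ii) If (A3) holds, use (i). Otherwise $\sigma$ is piecewise affine, and
$\hat u_q$ is $w$-realizable for some $q\in[-1,0]$ in \eqref{eq:corner}. Apply
$t\mapsto c+u_q(t-c)$ successively for $c=(N-1)\delta,\dots,\delta,0$. The
composition fixes $(-\infty,0]$ and maps $[0,N\delta]$ into $[-\delta,0]$. It
approximates $\min\{t,0\}$, and this gives ReLU.

(iii) Nonaffine polynomials satisfy (A3), so let $\sigma$ be nonpolynomial. Let
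$\mathcal G$ consist of the $(w+1)$-realizable maps of $\R^w$. It contains
$x\mapsto x+\sigma(\ell(x))v$ for every affine $\ell$ and vector $v$. The fields
$\sigma(\ell(x))v$ are thus admissible. Their span is dense in $C(\R^w;\R^w)$ by the
theorem of Leshno, Lin, Pinkus and Schocken \cite{LLPS}. Apply Lemma~\ref{lem:lie}.
\end{proof}

\subsection{Universality on polyhedra}

Let $P\subset\R^N$ be a compact polyhedron of dimension at most $d$. The set
$P-P$ lies in finitely many linear subspaces of dimension at most $2d+1$. Hence
\begin{equation}\label{eq:gp}
\text{almost every linear map $\R^N\to\R^{2d+1}$ is injective on $P$.}
\end{equation}

\begin{proposition}[Polyhedral inputs]\label{prop:poly}
ReLU networks of width at most $\max\{2d+2,m\}$ are dense in $C(P;\R^m)$. If
$d\ge1$, and $\sigma$ satisfies \textnormal{(A3)} and is not monotone, then width
$\max\{2d+1,m\}$ suffices for $\sigma$.
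\end{proposition}

\begin{proof}
Put $k=2d+1$. Adding zero components to the target, we may assume $m\ge k$. Choose
a linear map $Y=(y_1,\dots,y_k)$ that is injective on $P$. Triangulate $P$ so finely
that the target is close to a map $(z_1,\dots,z_m)$ that is affine on each simplex.
Perturb all vertex values of both maps slightly. Call the first new map
$Y'=(y'_1,\dots,y'_k)$, and keep the notation for the second. For almost every
perturbation, the $k+m$ functions $y'_i,z_j$ have two properties.
\begin{itemize}
\item[(a)] Any $k$ of them form an injective map on $P$.
\item[(b)] If $d\ge1$, any $k-1$ of them form a map whose fibers have at most two
points, and only finitely many fibers have two.
\end{itemize}
Indeed, in (a) any $2d+2$ vertex images are affinely independent. In (b) any $2d+1$
are. Distinct points with the same image then lie in the interiors of disjoint
$d$-simplices. Two such simplices give at most one coincidence, because their vertex
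images have only one affine dependence up to scale. A third disjoint simplex almost
surely misses the common image point, because $d<2d$.

Extend the barycentric coordinate functions of $Y(P)$ to Lipschitz functions
$\beta_v$ on $\R^k$. Then $Y'=(\mathrm{id}+e)\circ Y$, where
$e=\sum_v(Y'(v)-Y(v))\beta_v$. For a small perturbation, $e$ has Lipschitz constant
less than $1$. Therefore each map $(y'_1,\dots,y'_j,y_{j+1},\dots,y_k)$ is injective
on $P$. Together with (a), this gives a chain of injective maps $P\to\R^k$ from $Y$
through $Y'$ to $(z_1,\dots,z_k)$, in which one coordinate changes at a time.

By injectivity and Tietze's theorem, each new coordinate is a continuous function of
the preceding $k$ coordinates. Lemma~\ref{lem:relu}(i) appends it at width $k+1$, and
we then discard the old coordinate. Finally, the same lemma appends
$z_{k+1},\dots,z_m$ at width at most $m$. This proves the first assertion.

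For the second, it suffices to realize the chain at width $k$, since
Proposition~\ref{prop:act}(ii) covers the final stage. By mollification,
$\mathrm{id}+e$ is a limit of diffeomorphisms, so it is $k$-realizable. Each remaining
step replaces $(U,y)$ by $(U,z)$, where $U:P\to\R^{k-1}$ satisfies (b). Let
$\{p_i,q_i\}$ be the two-point fibers of $U$, and put $\Delta_i=|y(p_i)-y(q_i)|>0$.
As $t$ varies, $|y(p_i)-t|-|y(q_i)-t|$ takes every value in $[-\Delta_i,\Delta_i]$.
So for large $c$ there is $a\in C(\R^{k-1})$ such that $z-c|y-a(U)|$ is constant on
every fiber of $U$. By compactness and Tietze's theorem,
\[
z=c\,|y-a(U)|+b(U)\qquad\text{for some }b\in C(\R^{k-1}).
\]
The step is thus composed of two continuous shears, an absolute value and a scaling.
Continuous shears are limits of diffeomorphisms, so Proposition~\ref{prop:act}(i)
applies.
\end{proof}

\section{Universality for arbitrary feature maps}\label{sec:general}

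The set $F(K)$ may be wildly embedded in $\R^n$. We first show how additional
coordinates allow a network to move it into a polyhedron of the same dimension.

\subsection{Moving a compact set into a polyhedron}

We use four known results.
\begin{itemize}
\item[(T1)] A closed set of dimension at most $k-2$ does not disconnect a connected
open subset of $\R^k$ \cite[Chapter~IV]{HW}.

\item[(T2)] Let $N\ge5$, and let $C\subset\R^N$ be compact with $\dim C\le d\le N-3$.
Suppose that each point of $C$ has arbitrarily small open neighborhoods $U$ with
$U\setminus C$ simply connected. Then every compact polyhedron of dimension at most
$N-d-1$ can be moved off $C$ by an arbitrarily small, compactly supported ambient
isotopy (\v{S}tan'ko \cite{St1,St2}; see also \cite{Edw}).

\item[(T3)] For $N\ge5$, the final map of a compactly supported ambient isotopy of
$\R^N$ is a uniform limit of diffeomorphisms (Munkres, Connell and Bing; see
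\cite[Lemma~2]{Mul}).

\item[(T4)] The connected sum of a smooth knot in $S^3$ with its reversed mirror
image is the transverse intersection of $S^3\subset S^4$ with a smoothly unknotted
$2$-sphere, namely the $1$-twist spin of the knot (Zeeman \cite{Zee}).
\end{itemize}

\begin{lemma}\label{lem:tame}
Let $d\ge1$ and $N\ge2d+2$, and let $C\subset\R^{N-1}\times\{0\}$ be compact with
$\dim C\le d$. For each $\eps>0$ there is a locally uniform limit $D$ of
diffeomorphisms of $\R^N$ such that $|D(x)-x|\le3\eps$ on $C$ and $D(C)$ lies in a
compact polyhedron of dimension at most $d$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of points with at least $d+1$ coordinates in $\eps\Z$. It is the
$(N-d-1)$-skeleton of a cubical grid. We first find a diffeomorphism $h$ that moves
points by at most $2\eps$ and satisfies $h(C)\cap Z=\emptyset$.

Let $N\ge5$, so that $d\le N-3$. For an open cube $Q\subset\R^{N-1}$ and $r>0$, the
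set $(Q\times(-r,r))\setminus C$ is the union of the contractible open set
\[
\bigl(Q\times(0,r)\bigr)\cup\bigl((Q\setminus C)\times(-r,r)\bigr)
\]
and its mirror image. Their intersection $(Q\setminus C)\times(-r,r)$ is connected by
(T1). By van Kampen's theorem the union is simply connected. Apply (T2) to the part
of $Z$ in a large cube, invert the isotopy, and use (T3). This gives $h$.

Let $N=4$, so that $d=1$. We follow the idea of Bryant and Sumners \cite{BS}, in the
smooth category. Translate $C$ by less than $\eps$ so that it lies in
$\R^3\times\{\eps/2\}$ and misses the vertices of the grid in this hyperplane. In the
slab $\R^3\times(0,\eps)$, the set $Z$ is the union of the strips $e\times(0,\eps)$
over the grid edges $e$. For the edges meeting $C$, choose disjoint thin open boxes
$U_e\subset\R^3$ around subsegments containing $C\cap e$, meeting no other edge. It
suffices to move each strip off $C$ by a diffeomorphism compactly supported in
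$U_e\times(0,\eps)$.

Identify this product with $\R^4$, its middle level with $\R^3$, and the strip with
$\Pi=L\times\R$, where $L\subset\R^3$ is a line. By (T1) there is a smooth long knot in
$\R^3\setminus C$ that agrees with $L$ outside a compact set. Tie its reversed mirror
image into it inside a small ball missing $C$, and call the result $\kappa$. By (T4),
$\kappa\cup\{\infty\}$ is the cross-section of a smoothly unknotted sphere
$\Sigma\subset S^4$. By transversality we may arrange that $\Sigma$ agrees with
$\Pi\cup\{\infty\}$ near $\infty$. Take a diffeomorphism of $S^4$ carrying
$\Pi\cup\{\infty\}$ to $\Sigma$. Using a symmetry of the standard pair and the disc
theorem for pairs, make it the identity near $\infty$. It is then compactly supported
in $\R^4$, and the image of $\Pi$ meets $\R^3$ only in $\kappa$. That image misses $C$,
as required.

By compactness, there is $\eta\in(0,\eps/2)$ such that each point of $h(C)$ has at
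most $d$ coordinates within $\eta$ of $\eps\Z$. Let $u$ be continuous and
nondecreasing, fix $\eps\Z$, and equal $(j+\frac12)\eps$ on
$[j\eps+\eta,(j+1)\eps-\eta]$ for all $j\in\Z$. Let $D$ be $h$ followed by $u$ in each
coordinate. Every point of $D(C)$ has at least $N-d$ coordinates in
$\eps(\Z+\frac12)$. Hence $D(C)$ lies in finitely many $d$-dimensional cubes.
\end{proof}

\subsection{The width bound and its sharpness}

\begin{theorem}[Universality in terms of covering dimension]\label{thm:general}
Let $X$ be a topological space, $K\subset X$ compact, and $F:X\to\R^n$ continuous.
Assume that $\{u\circ F|_K:u\in C(\R^n;\R^m)\}$ is dense in $C(K;\R^m)$. Put
$d=\dim F(K)$ and
\[
w=\min\bigl\{n+m,\ \max\{n+1,\,2d+2,\,m\}\bigr\}.
\]
Then $W_\sigma(K,F,m)\le w$ under \textnormal{(A3)}, and $W_\sigma(K,F,m)\le w+1$
under \textnormal{(A1)}.
\end{theorem}

\begin{proof}
It is enough to approximate a given $u\in C(\R^n;\R^m)$ on $C=F(K)$. Assume (A3).
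By Proposition~\ref{prop:act}(ii) we may use ReLU layers. Applying
Lemma~\ref{lem:relu}(i) $m$ times gives the bound $n+m$.

If $d=0$, then $C$ has arbitrarily fine finite clopen partitions. So $u|_C$ is close
to $\gamma\circ f$, where $f\in C(\R^n)$ takes finitely many values on $C$ and
$\gamma:f(C)\to\R^m$. Lemma~\ref{lem:relu}(i) and Proposition~\ref{prop:poly} give
width $\max\{n+1,2,m\}$.

If $d\ge1$, put $N=\max\{n+1,2d+2\}$. Regard $\R^n$ as a subspace of
$\R^{N-1}\times\{0\}$ and extend $u$ continuously to $\R^N$. Lemma~\ref{lem:tame} gives
$D$ such that $u\circ D$ is as close to $u$ on $C$ as we wish, and $D(C)$ lies in a
compact polyhedron $P$ of dimension at most $d$. The map $D$ is $N$-realizable by
Proposition~\ref{prop:act}(i). Proposition~\ref{prop:poly} approximates $u|_P$ at
width $\max\{2d+2,m\}$. Composing the two proves the bound.

Under (A1), apply this result to leaky ReLU and use Proposition~\ref{prop:act}(iii).
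\end{proof}

\begin{remark}
If $K$ is Hausdorff, the density hypothesis forces $F|_K$ to be an embedding, so
$d=\dim K$. Since $w+1\le n+m+1$, the theorem improves \cite[Theorem~3.1]{Ism} in every
case, under a weaker assumption on $\sigma$. It is designed for $d<n$. When $d=n$ and
$\sigma$ is leaky ReLU, the bound of \cite{Hwang} can be smaller by one.
\end{remark}

The lower bounds for monotone activations use a familiar observation; compare
\cite{John,Cai,CW}.

\begin{lemma}\label{lem:mono}
Let $\sigma$ be continuous and monotone, and let $A,B\subset\R^n$ be compact. Suppose
that a network $\Phi:\R^n\to\R$ of width at most $n$ satisfies $\Phi<\frac12$ on $A$ and
$\Phi>\frac12$ on $B$. Then a homeomorphism of $\R^n$ takes $A$ and $B$ to opposite
sides of a hyperplane.
\end{lemma}

\begin{proof}
Pad all layers, including the output, to size $n$. Perturb the matrices to invertible
ones, and replace $\sigma(t)$ by a homeomorphism $\sigma(t)\pm\lambda t$ of $\R$ with
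$\lambda>0$ small. The result is a homeomorphism of $\R^n$ whose first coordinate is
close to $\Phi$ on $A\cup B$.
\end{proof}

Also, if $K$ is an infinite compact metric space, then
\begin{equation}\label{eq:m}
W_\sigma(K,F,m)\ge m
\end{equation}
for all $F$ and $\sigma$. Indeed, a narrower network has its range in an affine
hyperplane, while a target may take $m+1$ affinely independent values.

\begin{proposition}[Sharpness]
Let $d\ge1$ and $n\ge2d+1$. There is a compact $K\subset\R^n$ of dimension $d$ such that
$W_\sigma(K,\mathrm{id},m)\ge\max\{n+1,m\}$ for all $m$ and all continuous monotone
$\sigma$. Equality holds if $\sigma$ also satisfies \textnormal{(A3)}.
\end{proposition}

\begin{proof}
For every $n\ge3$ there is a Cantor set $A\subset\R^n$ whose complement is not simply
connected (Antoine and Blankinship \cite{Bla}). Let $B$ be a polygonal loop that is
essential in $\R^n\setminus A$, and let $K$ be the union of $A$, $B$ and a $d$-cube.
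Suppose that width $n$ were enough to approximate a function equal to $0$ on $A$ and $1$
on $B$. By Lemma~\ref{lem:mono}, $B$ would lie in a homeomorphic copy of a half-space
missing $A$, and would contract there. This contradiction and \eqref{eq:m} give the
lower bound. Theorem~\ref{thm:general} gives equality.
\end{proof}

\section{Universality based on Ostrand inner functions}

Throughout this section $X=X_1\times\dots\times X_r$, where $X_p$ is a compact metric
space of finite dimension $d_p$. We put
\[
M=d_1+\dots+d_r\ge1,\qquad k=2M+1.
\]
The case $r=1$ covers every compact metric space of dimension $M$. By Tietze's theorem,
all upper bounds pass from $X$ to its compact subsets.

\subsection{Generic inner functions}

For $\psi$ in the Banach space $\Psi=\prod_{p}C(X_p;\R^k)$, define
\[
S_\psi(x)=(s_1(x),\dots,s_k(x))=\sum_{p=1}^r\psi_p(x_p).
\]
We call $s_1,\dots,s_k$ \emph{Ostrand inner functions} if every $f\in C(X)$ equals
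$\sum_qh_q\circ s_q$ for some $h_q\in C(\R)$. The usual normalization of the components
$\psi_{pq}$ to values in $[0,1]$ is an affine change and plays no role. Such an
$S_\psi$ is an embedding, and $\dim X\le M$. So Theorem~\ref{thm:general} yields the
following.

\begin{corollary}
For every system of Ostrand inner functions, $W_\sigma(X,S_\psi,m)$ is at most
$\max\{2M+2,m\}$ under \textnormal{(A3)}, and at most $\max\{2M+3,m+1\}$ under
\textnormal{(A1)}.
\end{corollary}

To go further we choose $\psi$ by Baire's theorem. A set is \emph{residual} if it
contains a countable intersection of open dense sets. The next lemma is the
Hedberg--Kahane form of Ostrand's theorem. We prove it because we need a bound on the
outer functions that does not depend on $\psi$.

\begin{lemma}\label{lem:ostrand}
There is a residual set $\Psi_0\subset\Psi$ such that, for $\psi\in\Psi_0$, every
$f\in C(X;\R^m)$ can be written as
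\[
f=\sum_{q=1}^kh_q\circ s_q,\qquad h_q\in C(\R;\R^m),\qquad
\|h_q\|_\infty\le3\|f\|_\infty.
\]
\end{lemma}

\begin{proof}
We may take $m=1$. For $\|f\|_\infty\le1$, let $U_f$ be the open set of those $\psi$ for
which there are $h_q\in C(\R)$ with
\[
\|h_q\|_\infty\le\frac1k,\qquad
\Bigl\|f-\sum_qh_q\circ s_q\Bigr\|_\infty<1-\frac1{2k}.
\]
We show that $U_f$ is dense. Ostrand's covering theorem \cite{Ost} gives $k$ finite
families in $X_p$, each consisting of disjoint closed sets of arbitrarily small
diameter, such that every point is missed by at most $d_p$ of the families. Products of
members of the $q$th families form a disjoint family $\mathcal Q_q$ in $X$. Every point of
$X$ is missed by at most $M$ of the $\mathcal Q_q$. We may assume that $f$ oscillates by
at most $1/(3k)$ on each $Q\in\mathcal Q_q$.

By a small change of a given $\psi$, make $\psi_{pq}$ constant on each member of the
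$q$th family in $X_p$, with all these constants rationally independent. Then $s_q$ takes
distinct constant values on the sets $Q\in\mathcal Q_q$. Pick $x_Q\in Q$, and choose $h_q$
with $h_q(s_q(Q))=f(x_Q)/k$ and $\|h_q\|_\infty\le1/k$. The difference
$|f(x)/k-h_q(s_q(x))|$ is at most $1/(3k^2)$ if $\mathcal Q_q$ covers $x$, and at most
$2/k$ otherwise. The total error is at most $2M/k+1/(3k)<1-1/(2k)$. So $U_f$ is dense.

Let $\Psi_0$ be the intersection of the $U_f$ over a countable dense subset of the unit
ball. For $\psi\in\Psi_0$, any $f$ is approximated within $(1-\frac1{3k})\|f\|_\infty$
by a sum with $\|h_q\|_\infty\le\|f\|_\infty/k$. Apply this repeatedly to the remainder
and sum the geometric series.
\end{proof}

\subsection{Sharp widths for Ostrand features}

\begin{theorem}[Generic Ostrand features]\label{thm:ostrand}
For all $\psi$ in a residual subset of $\Psi$, the components of $S_\psi$ are Ostrand
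inner functions, and the following hold for every $m$.

\textnormal{(i)} $W_\sigma(X,S_\psi,m)\le\max\{2M+2,m\}$ for every $\sigma$ satisfying
\textnormal{(A2)}.

\textnormal{(ii)} $W_\sigma(X,S_\psi,m)\le\max\{2M+1,m\}$ for every nonmonotone $\sigma$
satisfying \textnormal{(A3)}.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:act}, it suffices to prove (i) for ReLU and (ii) for
$\sigma(t)=t^2$, which is a nondecreasing function of $|t|$. Fix one of these two
activations, $g\in C(X;\R^m)$ and $\eps>0$. Let $U$ be the set of those $\psi$ for which
$\|g-\Phi\circ S_\psi\|_\infty<\eps$ for some network $\Phi$ of the stated width. This set
is open. We show that it is dense.

Given $\psi$, take a fine finite open cover of $X_p$ with multiplicity at most $d_p+1$.
Pick a point $x_{p,v}$ in each member $v$, and a subordinate partition of unity
$\kappa_p=(\kappa_{p,v})_v$. Then $\kappa_p$ maps $X_p$ into the $d_p$-skeleton $P_p$ of a
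standard simplex. So $\kappa=(\kappa_1,\dots,\kappa_r)$ maps $X$ into the polyhedron
$P=\prod_pP_p$, of dimension at most $M$. Put
\[
A(z)=\sum_{p,v}z_{p,v}\,\psi_p(x_{p,v}),\qquad
G(z)=\sum_{v_1,\dots,v_r}z_{1,v_1}\cdots z_{r,v_r}\,g(x_{1,v_1},\dots,x_{r,v_r}).
\]
For fine covers, $\|G\circ\kappa-g\|_\infty<\eps/2$ and $A\circ\kappa=S_{\psi'}$ with
$\psi'$ close to $\psi$. By \eqref{eq:gp}, a small perturbation of the linear map $A$
makes it injective on $P$. The composition $A\circ\kappa$ still has the form $S_{\psi'}$
with $\psi'$ close to $\psi$. Proposition~\ref{prop:poly}, applied to
$G\circ(A|_P)^{-1}$ on the polyhedron $A(P)$, shows that $\psi'\in U$.

Now intersect $\Psi_0$ with these sets $U$, for both activations, all $m$, all
$\eps=1/j$, and all $g$ in a countable dense subset of $C(X;\R^m)$.
\end{proof}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
\textnormal{(i)} Let $X$ be the $M$-skeleton of a $(2M+3)$-simplex. For every continuous
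$F:X\to\R^{2M+1}$ and every continuous monotone $\sigma$,
\[
W_\sigma(X,F,m)\ge\max\{2M+2,m\}.
\]

\textnormal{(ii)} Suppose that each $X_p$ contains a homeomorphic copy of $[0,1]^{d_p}$,
with $d_p\ge1$. For all $\psi$ in an open dense subset of $\Psi$ and every $\sigma$,
\[
W_\sigma(X,S_\psi,m)\ge\max\{2M+1,m\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:m} we need only consider scalar targets.

(i) We may assume that $F$ is injective. Taniyama \cite{Tan}, extending the
Conway--Gordon--Sachs theorem, proved that under any piecewise linear embedding of $X$ in
$\R^{2M+1}$ the boundaries of some two disjoint $(M+1)$-faces of the simplex have odd
linking number. The same holds for $F$, because a sufficiently close piecewise linear
embedding has the same linking numbers. No homeomorphism of $\R^{2M+1}$ takes these two
spheres to opposite sides of a hyperplane. By Lemma~\ref{lem:mono}, a target equal to $0$
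on one and $1$ on the other cannot be approximated at width $2M+1$.

(ii) Given $\psi$, choose a $d_p$-cube in $X_p$ on which $\psi_p$ is close to a constant
$c_p$. Inside it choose $2k$ disjoint $d_p$-cubes $A_{p,i},B_{p,i}$, $1\le i\le k$. Put
$A_i=\prod_pA_{p,i}$ and $B_i=\prod_pB_{p,i}$. Identify $A_i\times B_i$, factor by factor,
with $[-2,2]^{2M}$, and label its coordinates $z_j$, $j\in\{1,\dots,k\}\setminus\{i\}$.
For small $\eta>0$, redefine each $\psi_p$ on its cubes as $c_p$ plus affine maps of size
$O(\eta)$, so that
\[
S_\psi(a)-S_\psi(b)=\eta\Bigl(e_i+\sum_{j\ne i}z_je_j\Bigr),
\qquad z=(a,b)\in A_i\times B_i.
\]
Here $e_1,\dots,e_k$ is the standard basis. By Tietze's theorem, this is achieved by an
arbitrarily small change of $\psi$. For all $\psi'$ near the new $\psi$, the same formula
holds for $S_{\psi'}$ with a continuous error $E(z)$, $|E(z)|\le\frac12$, inside the
parentheses.

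Consider a network of width at most $2M=k-1$. Its first matrix annihilates a vector $v$,
which we normalize so that $v_i=|v|=1$ for some $i$. The map
\[
z\mapsto\bigl(v_j(1+E_i(z))-E_j(z)\bigr)_{j\ne i}
\]
sends $[-2,2]^{2M}$ into itself, so it has a fixed point $(a,b)$ by Brouwer's theorem.
Then $S_{\psi'}(a)-S_{\psi'}(b)$ is a multiple of $v$, and the network takes the same
value at $a$ and $b$. Its error is therefore at least $\frac12$ for a target equal to $0$
on $\bigcup_iA_i$ and $1$ on $\bigcup_iB_i$.
\end{proof}

\subsection{Universality below the embedding dimension}

Theorem~\ref{thm:lower} might suggest that the width must be large enough to embed $X$.
This is not so. We add features that are themselves superpositions of $M+1$ of the inner
functions. They separate no new points, but they allow the first layer to select what a
given target needs.

Let $\mathcal H_m$ be the Banach space of tuples $h=(h_1,\dots,h_{M+1})$ of bounded
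continuous maps $\R\to\R^m$. Define $F_{\psi,h}:X\to\R^{2M+1+m}$ by
\[
F_{\psi,h}=(s_1,\dots,s_{2M+1},\,y),\qquad y=\sum_{q=1}^{M+1}h_q\circ s_q.
\]

\begin{theorem}[Universality at width $M+m+1$]\label{thm:half}
For all $(\psi,h)$ in a residual subset of $\Psi\times\mathcal H_m$,
\[
W_\sigma(X,F_{\psi,h},m)\le M+m+1
\]
for every $\sigma$ satisfying \textnormal{(A2)}. For the same features, width $M+m+2$
suffices under \textnormal{(A1)}.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:act} we may take ReLU as the activation. Fix $g\in C(X;\R^m)$
and $\eps>0$. Let $U$ be the set of pairs $(\psi,h)$ such that
$\|g-\Phi\circ F_{\psi,h}\|_\infty<\eps$ for some network $\Phi$ of width at most
$M+m+1$. Since $F_{\psi,h}$ depends continuously on $(\psi,h)$, the set $U$ is open. As
$C(X;\R^m)$ is separable, it remains to prove that $U$ is dense.

Let $(\psi,h)$ and $\eta>0$ be given. For $\lambda\ne0$ put
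\[
b_q=s_q+\lambda s_{M+1+q}\quad(1\le q\le M),\qquad b_{M+1}=s_{M+1}.
\]
There is an invertible linear map $T_\lambda$ of $\R^k$ with
\[
(s_1,\dots,s_{M+1},b_1,\dots,b_M)=T_\lambda\circ S_\psi=S_{T_\lambda\psi},
\]
where $T_\lambda\psi=(T_\lambda\circ\psi_p)_p$. Fix $\lambda\neq0$ and $\delta>0$ so
small that
\begin{equation}\label{eq:f}
f=\delta g+\sum_{q=1}^M\bigl(h_q\circ b_q-h_q\circ s_q\bigr)
\end{equation}
satisfies $\|f\|_\infty<\eta$. This inequality persists under small changes of $\psi$.
Since $T_\lambda$ acts on $\Psi$ as a homeomorphism, the set $T_\lambda^{-1}\Psi_0$ is
dense. Choose $\psi'$ in this set, within $\eta$ of $\psi$, for which the inequality
still holds. From now on $s_q$, $b_q$ and $f$ refer to $\psi'$.

Lemma~\ref{lem:ostrand}, applied to $T_\lambda\psi'$, gives
\begin{equation}\label{eq:split}
f=\sum_{q=1}^{M+1}u_q\circ s_q+\sum_{q=1}^Mv_q\circ b_q,
\qquad\|u_q\|_\infty\le3\eta.
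\end{equation}
The constant $3$ does not depend on $\lambda$, although $b_q$ is very close to $s_q$. Put
$h'_q=h_q+u_q$. Then $(\psi',h')$ is within $3\eta$ of $(\psi,h)$. By \eqref{eq:f} and
\eqref{eq:split}, the last block of $F_{\psi',h'}$ is
\[
y=\sum_{q=1}^{M+1}h'_q\circ s_q=\delta g+\sum_{q=1}^{M+1}\varphi_q\circ b_q,
\]
where $\varphi_q=h_q-v_q$ for $q\le M$ and $\varphi_{M+1}=h_{M+1}$. Hence
\[
g=\frac1\delta\Bigl(y-\sum_{q=1}^{M+1}\varphi_q\circ b_q\Bigr).
\]
The vector $(b_1,\dots,b_{M+1},y)$ is a linear function of $F_{\psi',h'}$, so the first
affine map of a network can form it. By Lemma~\ref{lem:relu}(ii), the right side is an
$(M+1+m)$-realizable function of this vector. Therefore $(\psi',h')\in U$.
\end{proof}

\begin{corollary}
There is a single continuous map $F:X\to\R^{3M+1}$, whose first $2M+1$ components are
Ostrand inner functions, such that
\[
W_\sigma(K,F,m)\le\min\bigl\{M+m+1,\ \max\{2M+2,\,m\}\bigr\}
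\]
for every compact $K\subset X$, every $m$, and every $\sigma$ satisfying
\textnormal{(A2)}.
\end{corollary}

\begin{proof}
Preimages of residual sets under coordinate projections are residual. So we can choose
$(\psi,h)\in\Psi\times\mathcal H_M$ such that Theorem~\ref{thm:ostrand} applies to $\psi$,
and Theorem~\ref{thm:half} applies to $\psi$ and the first $m$ components of the $h_q$
for each $m\le M$. Take $F=F_{\psi,h}$. For $m>M$ the minimum equals $\max\{2M+2,m\}$.
\end{proof}

\begin{remark}
By the van Kampen--Flores theorem, the $M$-skeleton of a $(2M+2)$-simplex does not embed
in $\R^{2M}$. On this space, for $m<M$, no hidden layer of the networks in
Theorem~\ref{thm:half} is injective. The first layer, which depends on the target through
$\lambda$, merges only points at which the target has nearly equal values. There is no
conflict with Theorem~\ref{thm:lower}, which concerns $2M+1$ features.
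\end{remark}

\section{Discussion and Outlook}

The bounds $n+m+2$ and $2M+m+3$ reserve separate neurons for the features and for the
outputs. When the input set has small dimension, the outputs can replace the features one
at a time, and the sum becomes a maximum. For generic Ostrand features and smooth
activations, the worst-case width is exactly $\max\{2M+2,m\}$ in the monotone case and
$\max\{2M+1,m\}$ otherwise. Additional features lower the width to $M+m+1$.

Three questions are not settled here. First, we do not know whether $M+m+1$ is optimal for
$m\le M$. For arbitrary finite feature families we have no lower bound that grows with
$M$. Second, for ReLU and arbitrary feature maps with $n\ge2d+1\ge3$, our upper and lower
bounds can differ by one. Third, the features obtained from Baire's theorem are not
explicit, and the proofs give no control of the depth or of the weights. In particular, it
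would be useful to know how large the factor $1/\delta$ in Theorem~\ref{thm:half} must be.

\end{document}
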